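# Decision Boundaries Reproduced by Learning from Adversarial Perturbations Are Mirrors of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained only on adversarial examples, each labeled with the target of its attack, can acquire the decision boundary of the attacked network. Existing theory gives sufficient conditions for this match in shallow networks, but does not say which boundaries can be matched at all. We study this question for exact $L_2$ attacks and a student that attains the Bayes risk. The teacher may have any architecture, and its boundary need not be smooth. We prove that a match at all small perturbation budgets forces the boundary to be a *mirror*: reflecting inputs through their nearest boundary points preserves the data distribution near the boundary. For log-concave data, a global mirror is necessary and sufficient for a match at every budget under geometry-inspired attacks. We then classify the solutions. For generic Gaussian data, they are exactly the parities of principal components. For generic mixtures of sufficiently many Gaussians, there are none. For ReLU teachers and white noise, they are exactly the checkerboards of finite reflection groups.

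## 1 Introduction

An adversarial perturbation is a small change to an input that moves a classifier's output toward a chosen label. Ilyas et al. (2019) found that a second classifier, trained only on perturbed inputs and their target labels, performs well on clean data. We call the attacked classifier the *teacher* and the second one the *student*. Kumano et al. (2024a) explained this experiment by showing that the two decision boundaries largely coincide, even when the perturbations are added to pure noise. We examine the exact form of this property.

> **Definition 1.1 (Reproduction, formalized in Section 3).** Draw an input and an independent random label. Perturb the input within a budget $\epsilon$ so that the teacher favors that label as much as possible. The teacher is *reproduced* if it is an optimal classifier of the resulting labeled data.

In the setting of Kumano et al. (2024a), orthogonality of the samples makes both boundaries linear. Part of the match is therefore supplied by the student, which cannot draw any other shape. It is natural to ask what the perturbations supply on their own: **if the student is free to draw any boundary, which teachers does it reproduce?**

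In this study, we show that the answer is governed by a reflection symmetry. Our contributions are as follows.

- We prove that a teacher reproduced at all small budgets has a mirror as its boundary. This holds for every positive continuous input density and every locally Lipschitz teacher that changes sign across its boundary. We prove a converse for log-concave densities.
- We determine all reproducible classifiers for generic Gaussian data in $\mathbb R^d$. There are exactly $2(2^d-1)$, and our genericity condition is sharp. For generic mixtures of more than $2d$ Gaussians, there are none.
- For white noise, we show that the reproducible ReLU classifiers of any depth correspond to finite reflection groups. For networks without biases, a match at one budget already forces this structure, under any positive continuous input density.

## 2 Related Work

Ilyas et al. (2019) introduced learning from perturbations as evidence that perturbations carry class features, and Wallace (2019) related it to distillation. Kumano et al. (2024a) proved a boundary match for one-hidden-layer networks and nearly orthogonal samples. Kumano et al. (2024b) treated wide two-layer networks on arbitrary data, and proved a match at inputs that satisfy two margin conditions and a sign-agreement condition. Wang et al. (2026) computed the best linear classifier for perturbed Gaussian mixtures that retain their true labels. Optimality conditions involving normals and curvature also appear in adversarial training (García Trillos & Murray, 2022; Bungert et al., 2024), which has a different objective.

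Our proofs borrow several geometric tools. Integration along the normals of a closed set is developed by Hug et al. (2004) and Menne & Santilli (2019). Log-concavity along such normals is central to needle decompositions (Klartag, 2017). Reflections in smooth submanifolds were studied by Chen & Vanhecke (1989). The closest geometric result is due to Lee et al. (2026). They show that smooth connected minimal hypersurfaces invariant under nonresonant diagonal dilations lie in coordinate hyperplanes, and they exhibit a quadratic cone in the resonant case. One step of our Gaussian classification is an almost-everywhere version of their flatness theorem, and our sharpness example is a cone of this kind.

To our knowledge, no earlier work characterizes the teachers that learning from perturbations reproduces. Compared with the two studies of Kumano et al., we remove the restrictions on depth, width and training of the teacher, and obtain conditions that are necessary as well as sufficient. Our student is defined at the population level, so our results do not replace their finite-sample guarantees.

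## 3 Preliminary

### 3.1 Settings

**Notations.** Let $d\ge2$. Open and closed Euclidean balls are written $B(x,t)$ and $\bar B(x,t)$. We write $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. "Almost every" (a.e.) refers to Lebesgue measure on $\mathbb R^d$ and to $\mathcal H$ on boundaries.

**Network.** We make one assumption on the teacher.

> **Assumption 3.1 (Teacher).** The function $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz, its decision boundary $\Sigma:=f^{-1}(0)$ is nonempty, and $f$ takes both signs in every neighborhood of each point of $\Sigma$.

The signed distance $\rho(x):=\operatorname{sgn}(f(x))\operatorname{dist}(x,\Sigma)$ is 1-Lipschitz. It is itself a teacher, with the same predictions as $f$. Almost every $x$ has a unique nearest point $\pi(x)$ in $\Sigma$.

**Perturbations.** The base input $X$ has a positive continuous density $p$ and may model natural samples or noise. The target $Y$ is uniform on $\{\pm1\}$ and independent of $X$. The attack is any selection, Borel in $(x,\epsilon)$, of
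$$T_y^\epsilon(x)\in\operatorname*{argmax}_{x'\in\bar B(x,\epsilon)}\ y f(x').$$
When $f$ is a network output, this is the problem that projected gradient descent approximates. When $f=\rho$, we call the attack *geometry-inspired*. For a linear boundary, this is the attack of Kumano et al. (2024a). Let $\mu_y^\epsilon$ be the law of $T_y^\epsilon(X)$.

**Learning from Adversarial Perturbations.** A *Bayes student* is a Borel map $h:\mathbb R^d\to\{\pm1\}$ that minimizes $\mathbb P[h(T_Y^\epsilon(X))\ne Y]$.

> **Definition 3.2 (Reproduction).** The teacher $f$ is *reproduced at budget $\epsilon$* if some Bayes student equals $\operatorname{sgn}f$ outside $\Sigma$. By the Hahn decomposition, this is equivalent to
> $$\mu_y^\epsilon(E)\ge\mu_{-y}^\epsilon(E)\quad\text{for both }y\text{ and every Borel }E\subset\{yf>0\}.\tag{1}$$
> A classifier is *reproducible* if it equals $\operatorname{sgn}f$ for some teacher $f$ that is reproduced at every budget in some interval $(0,r)$.

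If (1) fails, every Bayes-consistent learner contradicts the teacher on a fraction of perturbed inputs that does not vanish as the sample size grows. Such learners include empirical risk minimization over growing networks (Faragó & Lugosi, 1993) and, for bounded inputs, early-stopped gradient descent (Ji et al., 2021).

### 3.2 Curvature of an Arbitrary Closed Set

The following result lets us use curvature without assuming that $\Sigma$ is smooth.

> **Theorem 3.3 (Menne & Santilli, 2019, Theorem 4.12 with $m=d-1$).** Let $\Sigma\subset\mathbb R^d$ be closed. Let $R$ be the set of points of $\Sigma$ that lie on the boundary of an open ball disjoint from $\Sigma$. Then $R$ is Borel and, up to an $\mathcal H$-null set, is covered by countably many $C^2$ hypersurfaces.

## 4 Theoretical Results

### 4.1 Decision Boundary as a Mirror

The proofs for this section are in Appendix A. Define the reflection in the decision boundary by $\sigma(x):=2\pi(x)-x$. In general, this map is neither linear nor continuous.

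> **Definition 4.1 (Mirror).** Let $r\in(0,\infty]$ and $U_r:=\{0<|\rho|<r\}$. The boundary is an *$r$-mirror* for $p$ if
>
> (M1) $\rho(\sigma(x))=-\rho(x)$ for a.e. $x\in U_r$, and
>
> (M2) $\sigma$ preserves the measure $\mathbf 1_{U_r}\,p\,dx$.

> **Theorem 4.2 (Reproduced boundaries are mirrors).**
>
> (a) If $f$ is reproduced at every budget in $(0,r)$, then $\Sigma$ is an $r$-mirror.
>
> (b) If $p$ is log-concave and $\Sigma$ is an $\infty$-mirror, then $\rho$ is reproduced at every budget. If $p$ is strictly log-concave, every Bayes student of $\rho$ moreover agrees with it a.e. on $\{|\rho|>\epsilon/2\}$.
>
> (c) If $\rho$ is not reproduced at budget $\epsilon$, every Bayes student of $\rho$ contradicts it on a clean input $X$ with positive probability.

For log-concave data, parts (a) and (b) give an exact criterion. A classifier is the sign of a teacher reproduced at every budget if and only if its boundary is an $\infty$-mirror. In particular, if an attack on any output function achieves this, so does the geometry-inspired attack. Part (c) shows that failures of that attack are visible at test time.

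**Intuition.** Let $w(s)$ be the density of the data along a normal line of $\Sigma$, where $s$ is the signed distance. A geometry-inspired attack shifts this density by $\pm\epsilon$. The student is undecided at $s=0$ only if $w(-\epsilon)=w(\epsilon)$, so $w$ should be even.

This argument is not available for a general teacher. Its attack does not follow the normals of $\Sigma$, and it may concentrate mass where $f$ is not differentiable. We instead integrate (1) over budgets and change variables from the budget to the output level that the attack reaches. This converts (1) into a comparison between the two sides of the level sets of $f$, which survives the limit to level zero.

**Range of Budgets.** One budget does not suffice in (a). Take $X\sim\mathcal N(0,I)$ and $f(x)=\|x\|-a$. The two classes have radial densities proportional to $w(t\mp\epsilon)$ on $t>0$, where $w(s)=s_+^{d-1}e^{-s^2/2}$. Their ratio increases from $0$ to $\infty$, so each budget reproduces one sphere. By Theorem 4.5(a) below, no sphere is reproducible.

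### 4.2 Learning from Adversarial Perturbations on Natural Samples

We first model natural samples by a Gaussian distribution. The proofs are in Appendix B. After a rigid motion, $X\sim\mathcal N(0,\Lambda^{-1})$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, so the coordinates are the principal components. We call $\Lambda$ *nonresonant* if the $\lambda_i$ are distinct and the sums $\lambda_i+\lambda_j$, $i<j$, are distinct. Almost every $\Lambda$ is nonresonant.

> **Theorem 4.3 (Reproducible classifiers for Gaussian data).** If $\Lambda$ is nonresonant, the reproducible classifiers are exactly
> $$\pm\prod_{i\in I}\operatorname{sgn}(x_i),\qquad\emptyset\ne I\subset\{1,\dots,d\}.\tag{2}$$
> Each is reproduced at every budget under the geometry-inspired attack. If $\Lambda$ is resonant, there are other reproducible classifiers. For example, $\operatorname{sgn}(x_1x_4-x_2x_3)$ is reproducible when $\lambda_1+\lambda_4=\lambda_2+\lambda_3$.

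For a linear teacher $\langle v,x\rangle$, a direct calculation gives the student $\operatorname{sgn}\langle\Lambda v,x\rangle$, so $v$ must be a principal axis. One might expect that the freedom to bend the boundary would create many more solutions. The theorem shows that it adds only the parities, even when fractal boundaries and infinitely many decision regions are allowed.

Richer distributions remove these solutions too. The next result applies, for instance, to a generic dataset smoothed by Gaussian noise.

> **Theorem 4.4 (No reproducible classifier for generic mixtures).** Let $K\ge2d+1$. For Lebesgue-a.e. $(m_1,\dots,m_K)\in(\mathbb R^d)^K$ and all positive mixture weights $\beta_k$, no classifier is reproducible for $X\sim\sum_k\beta_k\mathcal N(m_k,I)$.

### 4.3 Learning from Adversarial Perturbations on White Noise

We next consider perturbations added to noise. The proofs are in Appendix C.

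A *reflection arrangement* is a nonempty finite set $\mathcal A$ of hyperplanes through the origin that is mapped to itself by the reflection in each of its members. These are exactly the sets of reflecting hyperplanes of nontrivial finite reflection groups (Humphreys, 1990, Chapter 1). If $a_H$ is a normal of $H$, the *checkerboards* of $\mathcal A$ are the two classifiers $\pm\prod_{H\in\mathcal A}\operatorname{sgn}\langle a_H,x\rangle$.

A *ReLU teacher* is a teacher that is affine on each of finitely many polyhedra covering $\mathbb R^d$. It is *bias-free* if $f(tx)=tf(x)$ for all $t>0$. These classes cover ReLU and leaky ReLU networks of any depth that satisfy Assumption 3.1.

> **Theorem 4.5 (Reproducible classifiers for white noise).** Let $X\sim\mathcal N(0,I)$, and let $f$ be reproduced at every budget in some interval $(0,r)$.
>
> (a) The classifier $\operatorname{sgn}f$ is invariant under positive scaling. If $f$ is differentiable at $0$ and $\nabla f(0)\ne0$, then $\Sigma$ is a hyperplane through the origin.
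>
> (b) If $f$ is a ReLU teacher, then $\operatorname{sgn}f$ is a checkerboard of a reflection arrangement.
>
> Conversely, the signed distance of every such checkerboard is a bias-free ReLU teacher that is reproduced at every budget.

The linear boundary of Kumano et al. (2024a) is the arrangement with one hyperplane. By (a), it is the only possibility for a smooth network with nonzero gradient at the origin. ReLU networks allow further solutions, such as XOR and the parity of the permutation that sorts the input coordinates. Coxeter's classification lists them all.

For bias-free networks, the necessary condition requires neither Gaussian noise nor a range of budgets.

> **Theorem 4.6 (One budget suffices for bias-free networks).** Let $p$ be any positive continuous density. If a bias-free ReLU teacher is reproduced at some budget $\epsilon>0$, then its classifier is a checkerboard of a reflection arrangement.

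The budget here is unrestricted. In particular, it may have the order $\sqrt d$ used in practice.

## 5 Conclusion and Limitation

We showed that an unrestricted student recovers the teacher's boundary at all small budgets only if that boundary is a mirror of the data. This yields complete lists of solutions for generic Gaussians, for generic mixtures, and for ReLU teachers on white noise. For other teachers, an exact match at all small budgets must rely on the inductive bias of the student.

Our analysis concerns binary labels, random targets, exact $L_2$ attacks and population-optimal students. It does not cover compactly supported noise, and it does not list all curved mirrors of resonant Gaussians. It also concerns exact agreement, and a mismatch can be small. For example, take white noise and a bias-free ReLU teacher. If $\bar B(z,2\epsilon)$ lies in the interior of one linear piece, the log-likelihood ratio at $z$ is $2\epsilon f(z)/\|\nabla f(z)\|$, so the student is correct there. Sharp bounds on the size of the mismatch remain open.

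## A Proof of the Theorem in Section 4.1

We prepare four lemmas. The first is a standard estimate from optimal transport (cf. Caffarelli et al., 2002).

> **Lemma A.1 (Lipschitz normals).** Let $u$ be 1-Lipschitz. For $t>0$, let $L_t$ be the set of $z$ for which some unit vector $n$ satisfies $u(z\pm tn)=u(z)\pm t$. Then $n=n(z)$ is unique and $1/t$-Lipschitz on $L_t$. If $N\subset\bigcup_tL_t$ is $\mathcal H$-null, the union of the lines $z+\mathbb Rn(z)$, $z\in N$, is Lebesgue-null.

*Proof.* For two such pairs $(z,n)$ and $(z',n')$, the Lipschitz property gives
$$|2t\pm(u(z)-u(z'))|\le\|t(n+n')\pm(z-z')\|.$$
Square and add the two inequalities. Since $\|n+n'\|^2=4-\|n-n'\|^2$, we obtain $t\|n-n'\|\le\|z-z'\|$. The union of the lines is therefore a countable union of Lipschitz images of the sets $(N\cap L_{1/k})\times[-k,k]$. Each of these sets has zero $d$-dimensional Hausdorff measure. ∎

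For $c\in f(\mathbb R^d)$, let $\delta_c(x):=\operatorname{dist}(x,f^{-1}(c))$. Let $\pi_c(x)$ be the nearest point of $f^{-1}(c)$, which is unique for a.e. $x$. Define measures on $\mathbb R^d\times(0,\infty)$ by
$$Q_c^y(g):=\mathbb E\big[g(\pi_c(X),\delta_c(X))\,\mathbf 1\{y(f(X)-c)>0\}\big].$$

Suppose $c_k\to0$. By Assumption 3.1 and the intermediate value theorem, every point of $\Sigma$ is a limit of points $z_k\in f^{-1}(c_k)$. Conversely, every accumulation point of such a sequence lies in $\Sigma$. Hence
$$\delta_{c_k}(x)\to|\rho(x)|\quad\text{and}\quad\pi_{c_k}(x)\to\pi(x)\quad\text{for a.e. }x.\tag{A1}$$

Let $G$ be the Borel set on which $f$ is differentiable, and let $M_y(x,\epsilon):=\max_{\bar B(x,\epsilon)}yf$.

> **Lemma A.2 (Exchange of budget and level).** For every Borel $g\ge0$,
> $$\int_0^\infty\mathbb E\big[g(T_y^\epsilon(X),\epsilon)\,\partial_\epsilon M_y(X,\epsilon)\big]\,d\epsilon=\int_{f(\mathbb R^d)}Q_c^{-y}(g)\,dc.\tag{A2}$$
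> Moreover, $\partial_\epsilon M_y(x,\epsilon)=\|\nabla f(T_y^\epsilon(x))\|$ whenever the left side exists and $T_y^\epsilon(x)\in G$.

*Proof.* By symmetry, let $y=+1$. Fix $x$ and write $M(\epsilon)=M_+(x,\epsilon)$. This function is nondecreasing and locally Lipschitz. Thus, for Borel $\psi\ge0$,
$$\int_0^\infty\psi(M(\epsilon))M'(\epsilon)\,d\epsilon=\int_{f(x)}^{\sup f}\psi(c)\,dc.$$
If $M'(\epsilon)>0$, no smaller ball reaches the level $c=M(\epsilon)$. Then $\delta_c(x)=\epsilon$, and $T_+^\epsilon(x)$ is a nearest point of $f^{-1}(c)$.

By Fubini's theorem, for a.e. $x$ this nearest point is unique for a.e. $c$. The displayed identity shows that the exceptional levels contribute nothing to its left side. Taking $\psi(c)=g(\pi_c(x),\delta_c(x))$ and integrating against $p$ proves (A2).

Now let $z=T_+^\epsilon(x)\in G$. The function $\eta\mapsto M(\epsilon+\eta)-f(z+\eta(z-x)/\epsilon)$ is nonnegative near $0$ and vanishes at $0$. Therefore $M'(\epsilon)=\langle\nabla f(z),z-x\rangle/\epsilon$. Since $z$ maximizes $f$ on the ball, either $\nabla f(z)=0$ or $z-x=\epsilon\nabla f(z)/\|\nabla f(z)\|$. The second claim follows. ∎

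Let $Z_y^\epsilon$ be the closed set of points that maximize $yf$ over some closed ball of radius $\epsilon$ containing them. The measure $\mu_y^\epsilon$ is carried by $Z_y^\epsilon$, so (1) implies
$$\mu_{-y}^\epsilon\big(\{yf>0\}\setminus Z_y^\epsilon\big)=0\quad\text{for both }y.\tag{A3}$$

> **Lemma A.3 (Balls on both sides).** Suppose that (A3) holds for all $\epsilon\in(0,r)$. Then (M1) holds. In addition, for a.e. level $c$ with $yc>0$, the measure $Q_c^y$ gives no mass to $(\mathbb R^d\setminus G)\times(0,r)$.

*Proof.* We treat the positive side, as the negative side is symmetric. Apply (A2) to the attack $T_-^\epsilon$ with
$$g(z,\epsilon)=\mathbf 1\{f(z)>0,\ \epsilon<r,\ z\notin Z_+^\epsilon\}.$$
The left side vanishes by (A3). Thus, for a.e. $c>0$ and a.e. $x$ with $f(x)>c$ and $t:=\delta_c(x)<r$, the point $z:=\pi_c(x)$ lies in a closed ball of radius $t$ on which $f\le c$.

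This ball is disjoint from $B(x,t)$, where $f>c$. Its center is therefore at distance at least $2t$ from $x$ and at most $t$ from $z$, so it equals $2z-x$. Hence
$$f\le c\quad\text{on }\bar B(2\pi_c(x)-x,\delta_c(x)).\tag{A4}$$

Let $c\downarrow0$ along a sequence of levels for which (A4) holds. By (A1), $f\le0$ on $\bar B(\sigma(x),\rho(x))$ for a.e. $x$ with $0<\rho(x)<r$. By Assumption 3.1, the interior of this ball contains no zero of $f$. Its boundary contains $\pi(x)$, so $\rho(\sigma(x))=-\rho(x)$.

For the second claim, Rademacher's theorem and the coarea formula give $\mathcal H(f^{-1}(c)\setminus G)=0$ for a.e. $c$. Consider the 1-Lipschitz function
$$u=\operatorname{dist}(\cdot,\{f\le c\})-\operatorname{dist}(\cdot,\{f>c\}).$$
Whenever (A4) holds, $z$ belongs to the set $L_t$ of this function and $x=z+tn(z)$. By Lemma A.1, the points $x$ for which in addition $z\notin G$ form a null set. ∎

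> **Lemma A.4 (Normal coordinates).** Suppose that (M1) holds, and let $R$ be as in Theorem 3.3.
>
> (a) Each $z\in R$ has a unit vector $n=n(z)$ and numbers $\tau_\pm=\tau_\pm(z)\in(0,\infty]$ such that the points having $z$ as a nearest boundary point are exactly $z+sn$, $-\tau_-\le s\le\tau_+$. At these points $\rho=s$. Moreover, $\min(\tau_+,r)=\min(\tau_-,r)$.
>
> (b) Up to an $\mathcal H$-null set, $R$ is a disjoint union of Borel sets $R_k\subset S_k$, where $S_k$ is an oriented $C^2$ hypersurface whose normal equals $n$ on $R_k$. Let $A(z)$ be the derivative of that normal, viewed as a symmetric matrix with $An=0$. Write $J_z(s):=\det(I+sA(z))=\prod_i(1+s\kappa_i)$. All factors are positive on $(-\tau_-,\tau_+)$, and for Borel $g\ge0$,
> $$\int_{\mathbb R^d\setminus\Sigma}g\,p\,dx=\int_R\int_{-\tau_-}^{\tau_+}g(z+sn)\,w_z(s)\,ds\,d\mathcal H(z),\qquad w_z(s):=p(z+sn)J_z(s).\tag{A5}$$
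>
> (c) Condition (M2) and the equality $Q_0^+=Q_0^-$ on $\mathbb R^d\times(0,r)$ are each equivalent to
> $$w_z(s)=w_z(-s)\quad\text{for a.e. }z\in R\text{ and all }|s|<\min(\tau_+,r).\tag{A6}$$

*Proof.* (a) If $x$ has a unique nearest boundary point, nearest points of any sequence tending to $x$ converge to it. Hence (M1) holds at every such $x\in U_r$. In particular, it holds at the points of $U_r$ lying strictly between a point and one of its nearest boundary points.

Consequently, an open ball of radius less than $r$ that avoids $\Sigma$ and touches it at $z$ reflects through $z$ to a ball of the opposite sign. Lemma A.1 with $u=\rho$ shows that the direction $n$ is unique. The set $\{s:\rho(z+sn)=s\}$ is a closed interval because $s-\rho(z+sn)$ is nondecreasing. This proves (a).

(b) Use Theorem 3.3 to partition almost all of $R$ into Borel subsets of oriented $C^2$ hypersurfaces. For $z'\in\Sigma$ and finite $s\in[-\tau_-,\tau_+]$, the inequality $\|z'-z-sn\|\ge|s|$ reads
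$$2s\langle z'-z,n\rangle\le\|z'-z\|^2.$$
Let $z$ be a density point of its piece in the surrounding hypersurface. Then $z'$ can approach $z$ within the piece from every tangent direction. The first-order expansion shows that $n$ is normal to the hypersurface, and we split the pieces according to orientation. The second-order expansion gives $1+s\kappa_i\ge0$. This inequality is strict for $s$ in the open interval.

On $S_k\times\mathbb R$, the map $\Psi_k(z,s)=z+sn_{S_k}(z)$ is $C^1$ with Jacobian $|J_z(s)|$. The open segments $\{z+sn:-\tau_-<s<\tau_+\}$ are pairwise disjoint, and their closures cover $\mathbb R^d\setminus\Sigma$. The functions $\tau_\pm$ are upper semicontinuous on $R_k$. Their graphs are thus null, and so are the images of these graphs under $\Psi_k$. The segments over the discarded part of $R$ form a null set by Lemma A.1. The area formula now gives (A5).

(c) In these coordinates, $\sigma$ is the map $(z,s)\mapsto(z,-s)$ and $(\pi,\delta_0)$ is the map $(z,s)\mapsto(z,|s|)$. Both equivalences follow from (A5) and the continuity of $w_z$. ∎

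**Proof of Theorem 4.2.**

**(a)** Lemma A.3 gives (M1). Let $g\ge0$ be continuous with compact support in $\mathbb R^d\times(0,r)$. For small $\eta>0$, put $E_\eta:=G\cap\{0<f<\eta\}$. Then
$$
\begin{aligned}
\int_0^\eta Q_c^+(g)\,dc
&=\int_0^r\!\!\int_{E_\eta}g(z,\epsilon)\,\|\nabla f(z)\|\,d\mu_-^\epsilon(z)\,d\epsilon\\
&\le\int_0^r\!\!\int_{E_\eta}g(z,\epsilon)\,\|\nabla f(z)\|\,d\mu_+^\epsilon(z)\,d\epsilon
\ \le\ \int_0^\eta Q_c^-(g)\,dc.
\end{aligned}
$$
The equality uses Lemmas A.2 and A.3. The first inequality is (1), and the second is Lemma A.2.

By (A1) and dominated convergence, $Q_c^\pm(g)\to Q_0^\pm(g)$ as $c\to0$. Dividing by $\eta$ and letting $\eta\downarrow0$ gives $Q_0^+(g)\le Q_0^-(g)$. The same argument for $-f$ gives the reverse inequality. Lemma A.4(c) now yields (M2).

**(b)** Here $\tau_+=\tau_-=:\tau$. For a.e. $z$, the function $w_z$ is even and log-concave on $(-\tau,\tau)$. It is therefore nonincreasing in $|s|$.

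Let $x=z+sn$, with both $s$ and $s+y\epsilon$ in $(-\tau,\tau)$. The maximum of $y\rho$ on $\bar B(x,\epsilon)$ is $ys+\epsilon$. Any maximizer is at distance at least $\epsilon+\eta$ from $x-y\eta n$ for small $\eta>0$, because $\rho$ is 1-Lipschitz. This forces $T_y^\epsilon(x)=x+y\epsilon n$.

Also, $\rho(T_-^\epsilon(x))>0$ is possible only if $\rho(x)>\epsilon$. For Borel $E\subset\{\rho>0\}$, (A5) therefore gives
$$
\begin{aligned}
\mu_-^\epsilon(E)&=\int_R\int_0^\tau\mathbf 1_E(z+tn)\,\mathbf 1\{t+\epsilon<\tau\}\,w_z(t+\epsilon)\,dt\,d\mathcal H(z),\\
\mu_+^\epsilon(E)&\ge\int_R\int_0^\tau\mathbf 1_E(z+tn)\,\mathbf 1\{|t-\epsilon|<\tau\}\,w_z(t-\epsilon)\,dt\,d\mathcal H(z).
\end{aligned}
$$
Since $|t-\epsilon|<t+\epsilon$, the second integrand dominates the first. The negative side is symmetric, so (1) holds.

If $\epsilon/2<t<\tau$, then $|t-\epsilon|<\tau$. For strictly log-concave $p$, the comparison of the two densities is strict at these points. This proves the last claim of (b).

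**(c)** Suppose that $z=T_-^\epsilon(x)$ satisfies $\rho(z)>0$. Then $\rho(z)=\rho(x)-\epsilon$, so $z$ lies on a shortest segment from $x$ to $\Sigma$. Thus $z\in L_t$ for $u=\rho$ and $t=\min(\epsilon,\rho(z))$, and $x=z+\epsilon n(z)$.

By Lemma A.1, the map $z\mapsto x$ is Lipschitz on each of countably many sets covering its domain. It sends null sets to null sets, so $\mu_-^\epsilon$ is absolutely continuous on $\{\rho>0\}$.

If (1) fails on the positive side, the density of $\mu_-^\epsilon$ therefore exceeds that of the absolutely continuous part of $\mu_+^\epsilon$ on a subset of $\{\rho>0\}$ of positive volume. Every Bayes student predicts $-1$ a.e. on that subset. The negative side is symmetric. ∎

## B Proofs of Theorems in Section 4.2

We first identify the polyhedral mirrors and then derive two constraints on Gaussian mirrors. Both lemmas are used again in Appendix C.

> **Lemma B.1 (Polyhedral mirrors).**
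>
> (a) If the reflections of a reflection arrangement preserve $p$, the boundary of its checkerboard is an $\infty$-mirror.
>
> (b) Suppose that (M1) holds for some $r>0$ and that $\Sigma$ is contained in finitely many hyperplanes. Then $\Sigma$ is a union of entire hyperplanes. If these pass through the origin, they form a reflection arrangement and $\operatorname{sgn}f$ is one of its checkerboards.

*Proof.* (a) Let $\sigma_H$ be the reflection in $H\in\mathcal A$. Let $V_H$ be the set of points strictly closer to $H$ than to every other member of $\mathcal A$. These sets cover almost all of $\mathbb R^d$. Each $V_H$ is invariant under $\sigma_H$, and $\sigma=\sigma_H$ on it. The segment from $x\in V_H$ to $\sigma_Hx$ meets only the hyperplane $H$, so the sign flips. This gives (M1) and (M2).

(b) Consider the faces of the given finite arrangement. The sign of $f$ is constant on each open chamber. By Assumption 3.1, $\Sigma$ is the intersection of the closures of $\{f>0\}$ and $\{f<0\}$. Hence $\Sigma$ is a union of faces, and the sign flips across each of its $(d-1)$-dimensional faces. These faces are dense in $\Sigma$, because lower-dimensional faces cannot disconnect a ball.

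Let $q$ lie in a relatively open $(d-2)$-dimensional face of $\Sigma$. Near $q$, the boundary consists of an even number of half-hyperplanes that separate wedges of alternating sign.

Suppose that two adjacent wedges have angles $\theta<\theta'$. Then $\theta<\pi$. Move from $q$ a small distance $a$ along their common wall, perpendicular to the face. At the resulting point, the largest tangent ball in the first wedge has radius $a\tan(\theta/2)<r$. The second wedge contains a larger tangent ball. This contradicts Lemma A.4(a).

The half-hyperplanes around $q$ are therefore equally spaced. Since their number is even, each continues straight through the face. Within a hyperplane of the arrangement, any two $(d-1)$-dimensional faces are joined by a chain of neighbors sharing $(d-2)$-dimensional faces. So if one of them lies in $\Sigma$, the entire hyperplane does.

Finally, suppose that these hyperplanes pass through the origin. Any two of them, $H$ and $H'$, meet along a $(d-2)$-dimensional face. Equal spacing around that face shows that $\sigma_HH'$ is again a hyperplane of $\Sigma$. The sign flips across every wall of $\Sigma$, so $\operatorname{sgn}f$ is a checkerboard. ∎

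> **Lemma B.2 (Gaussian mirrors).** Let $X\sim\mathcal N(0,\Lambda^{-1})$, and let $\Sigma$ be an $r$-mirror. Then $\operatorname{tr}A=0$ a.e. on $R$. Moreover, the flow $\Phi_t:=e^{t\Lambda}$ preserves $\Sigma$, $R$, and every component of $\mathbb R^d\setminus\Sigma$.

*Proof.* Identity (A6) becomes
$$J_z(s)=e^{2s\langle\Lambda z,n\rangle}J_z(-s).$$
By analyticity, it holds for all real $s$. Since $J_z$ is a nonzero polynomial, $\langle\Lambda z,n\rangle=0$ and $J_z$ is even. Evenness of $J_z$ is the *austere* condition of Harvey & Lawson (1982), and it gives $\operatorname{tr}A=J_z'(0)=0$.

Invariance follows from the usual argument for flow-invariant sets (cf. Brezis, 1970). The locally Lipschitz function $u=\rho^2$ has gradient $2(x-\pi(x))$ a.e. By (A5), $\langle x-\pi(x),\Lambda\pi(x)\rangle=0$ a.e. Hence
$$|\langle\nabla u(x),\Lambda x\rangle|=2\langle x-\pi(x),\Lambda(x-\pi(x))\rangle\le2\|\Lambda\|u(x)\quad\text{a.e.}$$
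Fubini's theorem and Grönwall's inequality give $u(\Phi_tx)\le e^{2\|\Lambda\||t|}u(x)$ for a.e. $x$ and all $t$. By continuity, this holds for every $x$.

Thus $\Sigma$ is invariant. The components of its complement are invariant because orbits are connected. Finally, $\Phi_t$ maps a touching ball to a touching ellipsoid, which contains a ball touching at the same point. So $R$ is invariant. ∎

**Proof of Theorem 4.3.** The classifiers (2) are reproduced at every budget by Lemma B.1(a) and Theorem 4.2(b). Conversely, let $\Lambda$ be nonresonant and consider a reproducible classifier. By Theorem 4.2(a), its boundary is an $r$-mirror for some $r$. We proceed in four steps.

**1. The curvature vanishes almost everywhere.** This step is an almost-everywhere form of the flatness theorem of Lee et al. (2026), and we give the full computation.

Two $C^2$ hypersurfaces have the same tangent plane and second fundamental form at a.e. point of their intersection. We know that $\Phi_tR_k\subset R$ and that $\operatorname{tr}A=0$ a.e. on $R$. Thus, for a.e. $z\in R_k$ and all rational $t$, the hypersurface $\Phi_tS_k$ has zero mean curvature at $\Phi_tz$.

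Let $\psi$ be the local signed distance to $S_k$, so that $\nabla\psi(z)=n$ and $\nabla^2\psi(z)=A$. The hypersurface $\Phi_tS_k$ is locally the zero set of $\psi_t=\psi\circ\Phi_{-t}$. Its mean curvature vanishes exactly where
$$\|\nabla\psi_t\|^2\Delta\psi_t-\langle\nabla^2\psi_t\,\nabla\psi_t,\nabla\psi_t\rangle=0.$$
At $\Phi_tz$, this equation is
$$\sum_{i<j}e^{-2t(\lambda_i+\lambda_j)}\big(n_j^2A_{ii}+n_i^2A_{jj}-2n_in_jA_{ij}\big)=0.$$
By nonresonance, every bracket is zero.

The tangential gradient of the $C^1$ function $n_j$ on $S_k$ is the $j$-th column of $A$, so this column vanishes a.e. on $\{n_j=0\}$. Put $b_i=A_{ii}/(2n_i)$ if $n_i\ne0$, and $b_i=0$ otherwise. The preceding identities give $A=bn^\top+nb^\top$ a.e. With $P=I-nn^\top$, we conclude that $A=PAP=0$.

**2. Every decision region is convex.** At a.e. $x\notin\Sigma$, we have $x=\Psi_k(z,s)$ with $z\in R_k$, $-\tau_-<s<\tau_+$ and $\nabla\rho(x)=n(z)$. The map $\Psi_k$ is a local $C^1$ diffeomorphism at such parameters. Hence $\nabla\rho$ agrees, on each of countably many measurable sets covering almost all of $\mathbb R^d\setminus\Sigma$, with a $C^1$ map of the form $n_{S_k}\circ\Psi_k^{-1}$. By Step 1, the approximate derivative of $\nabla\rho$ is zero a.e. outside $\Sigma$.

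Locally outside $\Sigma$, the function $|\rho|=\inf_{z\in\Sigma}\|\cdot-z\|$ is an infimum of functions with uniformly bounded Hessians. It is thus the sum of a concave function and a quadratic. Its distributional Hessian is a measure whose singular part is negative semidefinite and whose density is the approximate derivative of the gradient (Evans & Gariepy, 1992, Chapter 6). The density is zero, so $|\rho|$ is concave on every segment that avoids $\Sigma$.

Let $C$ be a component of $\mathbb R^d\setminus\Sigma$, and fix $x\in C$. The set of $x'\in C$ with $[x,x']\subset C$ is nonempty and open. It is also closed in $C$, because $|\rho|\ge\min(|\rho(x)|,|\rho(x')|)$ on each such segment. It therefore equals $C$, and $C$ is convex.

**3. The boundary consists of coordinate hyperplanes.** Let $z\in R$, and let $C_+$ and $C_-$ be the components containing the two tangent balls at $z$. Some hyperplane separates these disjoint convex sets. Any such hyperplane separates the two balls, so it must be $H=z+n(z)^\perp$.

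The flow preserves $C_+$ and $C_-$, so it preserves $H$. Letting $t\to-\infty$ shows that $0\in H$. The normal of $H$ is then an eigenvector of $\Lambda$. Since the $\lambda_i$ are distinct, $H$ is a coordinate hyperplane.

The set $\Sigma$ has empty interior, so $R$ is dense in it. Hence $\Sigma$ lies in the union of the coordinate hyperplanes, and Lemma B.1(b) gives (2).

**4. Resonance creates other solutions.** If $\lambda_i=\lambda_j$ for some $i\ne j$, then $\operatorname{sgn}(x_i-x_j)$ is reproducible by Lemma B.1(a) and Theorem 4.2(b). Otherwise a resonance involves four distinct indices, say $\lambda_1+\lambda_4=\lambda_2+\lambda_3$. Let $f=x_1x_4-x_2x_3$, and use the orthonormal coordinates
$$u=\tfrac1{\sqrt2}(x_1+x_4,\ x_2-x_3),\qquad v=\tfrac1{\sqrt2}(x_1-x_4,\ x_2+x_3).$$
Then $2f=\|u\|^2-\|v\|^2$ and $\rho=(\|u\|-\|v\|)/\sqrt2$. The reflection $\sigma$ exchanges the lengths of $u$ and $v$, keeps their directions, and fixes the other coordinates. Thus (M1) holds, and polar coordinates show that $\sigma$ preserves volume.

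On $\Sigma$, we have $\langle\Lambda z,\nabla f(z)\rangle=(\lambda_1+\lambda_4)f(z)=0$. Hence $p(z+sn)=p(z-sn)$, which gives (M2) with $r=\infty$. Theorem 4.2(b) completes the proof. ∎

**Proof of Theorem 4.4.** Suppose that a classifier is reproducible. By (A5), $\mathcal H(R)>0$, so (A6) holds at some $z\in R$. With $a_k=\langle m_k-z,n\rangle$, we have
$$w_z(s)=e^{-s^2/2}J_z(s)\sum_kC_ke^{a_ks},\qquad C_k>0.$$
The functions $s^je^{as}$ are linearly independent on every interval. Evenness of $w_z$ therefore forces the set $\{a_k\}$ to be symmetric about zero. So there is a map $\iota$ from $\{1,\dots,K\}$ to itself for which all midpoints $(m_k+m_{\iota(k)})/2$ lie in the hyperplane $z+n^\perp$.

We show that, for each fixed $\iota$, the means whose midpoints lie in a common hyperplane form a null set. Since $K\ge2d+1$, we can choose $k_1,\dots,k_{d+1}$ with $k_j\notin\{k_i,\iota(k_i):i<j\}$. The $j$-th midpoint then involves a mean that occurs in no earlier midpoint. Hence the linear map from the means to these $d+1$ midpoints is surjective, and the midpoints are affinely independent for a.e. choice of means. There are finitely many maps $\iota$, and the exceptional sets do not depend on the weights. ∎

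## C Proofs of Theorems in Section 4.3

By Assumption 3.1, a ReLU teacher does not vanish on an open set. Its boundary is therefore contained in finitely many hyperplanes.

**Proof of Theorem 4.5.**

**(a)** By Theorem 4.2(a) and Lemma B.2 with $\Lambda=I$, positive scalings preserve $\Sigma$ and each decision region. In particular, $0\in\Sigma$. If $\langle\nabla f(0),x\rangle\ne0$, then for small $t>0$,
$$\operatorname{sgn}f(x)=\operatorname{sgn}f(tx)=\operatorname{sgn}\langle\nabla f(0),x\rangle.$$
By continuity, $\Sigma=\nabla f(0)^\perp$.

**(b)** By Lemma B.1(b), $\Sigma$ is a finite union of entire hyperplanes. It is invariant under scaling by (a), so each of them passes through the origin. The same lemma shows that $\operatorname{sgn}f$ is a checkerboard of a reflection arrangement.

Conversely, on each chamber of a reflection arrangement, the signed distance is, up to sign, a minimum of finitely many linear forms. It is thus a bias-free ReLU teacher. All reflections of the arrangement preserve $\mathcal N(0,I)$, so Lemma B.1(a) and Theorem 4.2(b) apply. ∎

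**Proof of Theorem 4.6.** Reproduction at budget $\epsilon$ gives (A3). Since $p>0$, this says that
$$T_{-y}^\epsilon(x)\notin\{yf>0\}\setminus Z_y^\epsilon\quad\text{for Lebesgue-a.e. }x.$$
For $t>0$, homogeneity gives $Z_y^{t\epsilon}=tZ_y^\epsilon$. It also shows that $x\mapsto tT_y^\epsilon(x/t)$ is a valid attack with budget $t\epsilon$. Scaling preserves null sets, so this family of attacks satisfies (A3) at every budget.

Lemma A.3 gives (M1) with $r=\infty$. By Lemma B.1(b), $\Sigma$ is a finite union of entire hyperplanes, and by homogeneity they pass through the origin. Hence they form a reflection arrangement, and $\operatorname{sgn}f$ is one of its checkerboards. ∎
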